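\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\numberwithin{equation}{section}

\newcommand{\mN}{\mathcal N}
\newcommand{\mZ}{\mathcal Z}
\newcommand{\mT}{\mathcal T}
\DeclareMathOperator{\depth}{depth}

\begin{document}

\title{How Much Less Ambiguous Than Its Paths\\ Can a Network Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The ambiguity of a directed network of channels is the smallest list
  size with which a sender can reach a receiver without any error.
  Wullschleger proposed to calculate it by treating the paths of the
  network as parallel channels. The resulting value $D$ can always be
  achieved, but it is not always optimal. We determine exactly how far
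  it can be improved.

  For every $D\ge2$, the smallest ambiguity of a network of honest
  players with value $D$ is $F(D)=\Theta(D^{0.7878\ldots})$, where
  $F(1)=1$ and $F(D)=F(\lceil D/2\rceil)+F(\lceil D/3\rceil)$. If the
  number of malicious players is bounded by a threshold, the minimum over
  all networks and thresholds is $1+\lfloor\log_2D\rfloor$. When $D$ is
  a power of two, it is attained with a single malicious player. For
  general adversary structures the minimum is $2$.
\end{abstract}

\section{Introduction}

Zero-error communication goes back to Shannon \cite{shannon}. Elias
\cite{elias} studied the version in which the receiver answers with a
list that must contain the message, and found the smallest list size at
which a given channel becomes useful. Wullschleger \cite{wull} named
this number the \emph{ambiguity} of the channel. He showed that, when
the number of channel uses is not counted, it alone decides which
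channels can simulate which.

He then turned to networks in which some players may be malicious.
Ambiguities multiply when channels are put in series, and for channels
in parallel the ambiguity is the value of an integer program. For a
general network, \cite{wull} applies the first rule to every path from
the sender to the receiver, and the second rule to the set of all paths.
We call the result the \emph{path ambiguity}. If all players are honest,
it is the smallest product of ambiguities along a path.

It is asserted in \cite{wull} that the path ambiguity is the ambiguity
of the network. This fails already for four honest players.\footnote{The
  two rules themselves are not affected. The step that fails is the
  replacement of a network by its paths.} Let the sender $s$ and the
receiver $r$ be connected as follows, where the numbers are ambiguities:
\[
  s\xrightarrow{3}u\xrightarrow{2}r,\qquad
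  s\xrightarrow{2}v\xrightarrow{3}r,\qquad u\xrightarrow{1}v .
\]
The path ambiguity is $6$. When $s$ sends its message, $u$ obtains a
list $X$ of three values and $v$ a list $Y$ of two. Now $u$ sends $X$,
as a single value, to $v$ and to $r$, and $v$ sends the pair $(X,Y)$ to
$r$. The receiver has two candidates for $X$ and three for the pair. It
discards the pairs whose first entry is not a candidate for $X$, and
outputs the union of the sets $X\cap Y$ over the remaining pairs. If
three pairs remain, two of them have the same first entry. So the output
never has more than $5$ values.

In this paper we find the largest possible saving, over all networks and
all protocols, for every value $D\ge2$ of the path ambiguity. If all
players are honest, the ambiguity can drop to $\Theta(D^\gamma)$, where
$2^{-\gamma}+3^{-\gamma}=1$, and no further. We give the exact minimum
for each $D$. For general adversary structures \cite{hirmau} it can drop
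to $2$, even if all channels are perfect.

The main part of the paper concerns adversaries who may corrupt any $t$
intermediate players. We prove that the ambiguity is at least
$1+\lfloor\log_2D\rfloor$, whatever the network and whatever $t$. We then
construct networks that attain this bound for $t=D-1$, come within $1$
of it for $t=1$, and come within $2$ of it for every $t\ge1$. So one
malicious player changes the largest gap from polynomial to exponential.
These networks contain directed cycles, as the model of \cite{wull}
allows. The extremal networks in the other two cases are acyclic.

That intermediate players can gain by combining what they receive is the
idea of network coding \cite{acly}. Kosut, Tong and Tse \cite{ktt} showed
that comparisons inside a network can raise the rate in the presence of
malicious players. Zero-error rates of adversarial networks are studied
in \cite{ravksch,beerav}. These papers ask how many messages can be
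decoded uniquely. Dolev \cite{dolev} gave the connectivity needed for
unique decoding over perfect channels. For the smallest list size of a
network, the closest earlier work that we know is \cite{wull} itself.

\section{Definitions}

A \emph{channel} assigns to each symbol of a finite input alphabet a
non-empty set of possible outputs from a finite output alphabet. We
disregard channels in which all inputs have a common output, since they
transmit nothing. Every other channel has an \emph{ambiguity}
$a\in\{1,2,\dots\}$, with the following two properties
(\cite{elias}; \cite[Lemma~2 and Theorem~1]{wull}).
\begin{itemize}
\item[(C1)] Any $a$ inputs have a common possible output.
\item[(C2)] For every finite set $X$, a fixed number of uses of the
  channel suffices to send any $x\in X$ in such a way that the other side
  obtains a list of at most $a$ elements of $X$ that contains $x$.
\end{itemize}
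A channel of ambiguity $1$ is \emph{perfect}. We write
$[n]=\{1,\dots,n\}$.

\begin{definition}
  A \emph{network} $\mN$ is a finite directed multigraph on a set $V$ of
  players, with a sender $s$ and a receiver $r\ne s$. Every edge $e$ is a
  channel, of ambiguity $a_e$. The network also has an \emph{adversary
  structure} $\mZ$, a non-empty family of subsets of $V\setminus\{s,r\}$
  that is closed under taking subsets. The network is \emph{honest} if
  $\mZ=\{\emptyset\}$. It has \emph{threshold $t$} if $\mZ$ consists of
  all subsets of $V\setminus\{s,r\}$ of size at most $t$.
\end{definition}

A protocol has a fixed number of rounds. The \emph{view} of a player
consists of the channel outputs it has received and, for the sender, the
message. In every round each player chooses an input for each outgoing
channel as a function of its view.\footnote{Since no error is allowed,
  random coins could be fixed in advance.} An adversary who knows
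everything controls the players of one set $Z\in\mZ$, and selects every
channel output among the possible ones.

\begin{definition}
  The \emph{ambiguity} $A(\mN)$ is the least $L$ such that, for every
  finite set of messages, there is a protocol in which the receiver
  always outputs a list of at most $L$ messages that contains the one
  sent. It is $\infty$ if there is no such $L$.
\end{definition}

Unless stated otherwise, a \emph{path} is a simple directed path from
$s$ to $r$. For a path $p$ we put $a(p)=\prod_{e\in p}a_e$. A path
\emph{avoids} a set $Z$ if it contains no player of $Z$.

\begin{definition}\label{def:path}
  The \emph{path ambiguity} $P(\mN)$ is the supremum of all $n$ for which
  there are $Z_1,\dots,Z_n\in\mZ$, not necessarily different, such that
  every path $p$ avoids $Z_i$ for at most $a(p)$ indices $i$.
\end{definition}

This is the integer program of \cite[Theorem~2]{wull} for the set of all
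paths. Its variables count how many of the $Z_i$ leave a given set of
paths honest. In an honest network, $P(\mN)=\min_pa(p)$.

\section{Confusion of Executions}

All our bounds are proved by looking at which executions each player can
tell apart. This section sets up the bookkeeping. It uses two standard
techniques of distributed computing, indistinguishable executions
\cite{flm} and protocols in which players report everything they have
seen \cite{psl}.

\begin{definition}
  A \emph{confusion of size $n$} consists of sets $Z_1,\dots,Z_n\in\mZ$
  and, for every player $v$, a partition $Q_v$ of
  $\Omega_v=\{i\in[n]: v\notin Z_i\}$, such that
  \begin{itemize}
  \item $Q_s$ has $n$ blocks and $Q_r$ has one block;
  \item for every edge $e$ from $u$ to $v$, every block of $Q_v$ meets at
    most $a_e$ blocks of $Q_u$.
  \end{itemize}
\end{definition}

For a perfect channel from $u$ to $v$, the condition says that two
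elements of $\Omega_u$ that lie in one block of $Q_v$ also lie in one
block of $Q_u$. If $\Omega_u=\Omega_v$, this means that $Q_v$ refines
$Q_u$, which we write as $Q_v\preceq Q_u$.

\begin{lemma}\label{lem:conf}
  $A(\mN)\ge n$ if and only if $\mN$ has a confusion of size $n$.
\end{lemma}

\begin{proof}
  Both sides hold for $n=1$, so let $n\ge2$. Take a confusion and any
  protocol for the message set $[n]$. We build $n$ executions, where
  execution $i$ has message $i$ and malicious set $Z_i$, such that the
  view of every $v$ is constant on each block of $Q_v$. This is true
  before the first round. In a given round, consider an edge $e$ from $u$
  to $v$ and a block $B$ of $Q_v$. In the executions of $B\cap\Omega_u$,
  the player $u$ puts at most $a_e$ different inputs on $e$. In the other
  executions of $B$ it is malicious, and we let it use one of these
  inputs, or one fixed input if there are none. By (C1), the same output
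  can be delivered in all executions of $B$. Outputs to malicious players
  are chosen arbitrarily. In the end the receiver has the same view in
  all executions, and must list all $n$ messages.

  Now suppose that there is no confusion of size $n$. We use a protocol
  with $n|V|$ phases. In each phase, every player uses (C2) to send the
  view it had at the start of the phase over all its outgoing channels.
  The receiver finally outputs all messages that are consistent with its
  view. Suppose that there are $n$ of them, and fix one execution with
  this view for each, with malicious sets $Z_1,\dots,Z_n$. Partition
  $\Omega_v$ according to the current view of $v$. This partition can
  only get finer, so it changes at most $n-1$ times. Hence there is a
  phase in which no partition changes. Let $Q_v$ be the partitions during
  this phase. For an edge $e$ from $u$ to $v$, the player $v$ obtains the
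  same list of at most $a_e$ views in all executions of a block of $Q_v$.
  This list contains the view of $u$ whenever $u$ is honest, so the block
  meets at most $a_e$ blocks of $Q_u$. Since $Q_s$ has $n$ blocks and
  $Q_r$ has one, we have found a confusion, a contradiction.
\end{proof}

In particular we recover the bound $A(\mN)\le P(\mN)$ of \cite{wull}.
Indeed, take a confusion and follow a path $p$ backwards from $r$. The
indices $i$ for which $p$ avoids $Z_i$ lie in at most $a(p)$ blocks of
$Q_s$, so there are at most $a(p)$ of them. The bound is attained by a
single channel. The rest of the paper is about how small $A(\mN)$ can be.

\section{Networks of Honest Players}

For a real $x>0$, let $T(x)$ be the following binary tree. The root has
weight $x$. A vertex of weight $w>1$ has two children, of weights $w/2$
and $w/3$, and a vertex of weight at most $1$ is a leaf. Let $F(x)$ be the
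number of leaves, so that
\[
  F(x)=1\quad(x\le1),\qquad F(x)=F(x/2)+F(x/3)\quad(x>1).
\]
Such trees are known from coding with unequal letter costs
\cite{choigolin}, and such recurrences are analyzed in \cite{ehopr}. We
need only some simple facts. Let $\gamma=0.7878\ldots$ be the solution of
$2^{-\gamma}+3^{-\gamma}=1$.

\begin{lemma}\label{lem:F}
  $F$ is non-decreasing, and $F(x)=F(\lceil x\rceil)$. We have
  $F(a)\le a$ for all integers $a\ge1$, and
  $x^\gamma\le F(x)<(3x)^\gamma$ for all $x\ge1$.
\end{lemma}

\begin{proof}
  $T(x)$ has $F(x)-1$ inner vertices. They correspond to the words over
  $\{2,3\}$, including the empty word, whose product is less than $x$.
  This gives the first two claims. For an integer $a\ge2$ we have
  $\lceil a/3\rceil\le\lfloor a/2\rfloor$, so by induction
  $F(a)\le\lceil a/2\rceil+\lceil a/3\rceil\le a$. Finally, the sum of
  $w^\gamma$ over the weights $w$ of all leaves is $x^\gamma$, and for
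  $x\ge1$ these weights lie in $(1/3,1]$.
\end{proof}

\begin{theorem}\label{thm:honest}
  Let $D\ge2$ be an integer. Every honest network with $P(\mN)=D$ has
  $A(\mN)\ge F(D)$. Equality holds for an acyclic network with
  $O(\log^2D)$ players.
\end{theorem}

\begin{proof}
  We first give a confusion on the leaves of $T(D)$. For $\theta\ge1$,
  let $R_\theta$ be the partition of the leaves according to the first
  vertex of weight at most $\theta$ on the way from the root. The leaves
  below a vertex of weight $w$ meet exactly $F(w/\theta)$ blocks of
  $R_\theta$. Let $\delta(v)$ be the smallest product of ambiguities on a
  path from $s$ to $v$, or $D$ if there is no such path with product less
  than $D$. Put $Q_v=R_{\delta(v)}$. Then $Q_s=R_1$ has $F(D)$ blocks and
  $Q_r=R_D$ has one. For an edge $e$ from $u$ to $v$ we have
  $\delta(v)\le a_e\delta(u)$. A block of $Q_v$ consists of the leaves
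  below a vertex of some weight $w\le\delta(v)$, so the number of blocks
  of $Q_u$ that it meets is
  \[ F(w/\delta(u))\le F(a_e)\le a_e . \]
  Lemma~\ref{lem:conf} gives $A(\mN)\ge F(D)$.

  For the extremal network, take one player for each number
  $x=D/(2^i3^j)>1$ with integers $i,j\ge0$. The player $D$ is the
  receiver, and every number $x\le1$ is a name for the sender. For each
  player $x>1$ there are channels
  \[
    x/2\xrightarrow{2}x,\qquad x/3\xrightarrow{3}x,\qquad
    \text{and, if $x>3$,}\quad x/2\xrightarrow{1}x/3 .
  \]
  No edge enters the sender, and $2i+j$ decreases along every edge between
  other players, so there is no cycle. If we give the sender the number
  $1$, an edge $e$ increases the number by a factor of at most $a_e$. So
  $a(p)\ge D$ for all paths. We add a channel of ambiguity $D$ from $s$ to
  $r$, and get $P(\mN)=D$.

  We claim that in any confusion, every block $B$ of $Q_x$ has at most
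  $F(x)$ elements. This is clear for $x\le1$, and we use induction on
  $\lceil x\rceil$. If $B$ meets only one block of $Q_{x/2}$, then
  $|B|\le F(x/2)$. Otherwise $Q_{x/2}$ cuts $B$ into exactly two parts.
  We have $Q_{x/3}\preceq Q_{x/2}$, because of the perfect channel or
  because $x/3$ is the sender. As $B$ meets at most three blocks of
  $Q_{x/3}$, one of the two parts lies in a single block of $Q_{x/3}$.
  Hence $|B|\le F(x/2)+F(x/3)=F(x)$. For $x=D$ this gives
  $A(\mN)\le F(D)$.
\end{proof}

The values $F(1),\dots,F(6)$ are $1,2,3,4,5,5$. So the path ambiguity of
an honest network is its true ambiguity whenever it is at most $5$, and
the example in the introduction has the smallest value at which the two
can differ.

\section{Networks with a General Adversary}

With perfect channels, a list of size $1$ is impossible exactly when two
sets of $\mZ$ together separate the sender from the receiver
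\cite{dolev,kgsr}. The same argument works for noisy channels. Beyond
this, the path ambiguity gives no lower bound at all.

\begin{theorem}\label{thm:general}
  Let $D\ge2$ be an integer. Every network with $P(\mN)=D$ has
  $A(\mN)\ge2$. Equality holds for an acyclic network of perfect channels
  with a suitable adversary structure.
\end{theorem}

\begin{proof}
  Since $P(\mN)\ge2$, there are $Z_1,Z_2\in\mZ$ such that no path of
  perfect channels avoids both. Let $U$ be the set of players that can be
  reached from $s$ over perfect channels without entering $Z_1\cup Z_2$.
  Then $r\notin U$. Let $Q_v$ have two blocks for $v\in U$, and at most
  one block otherwise. The condition on edges could only fail for a
  perfect channel from $U$ to a player outside $U\cup Z_1\cup Z_2$, and
  there is no such channel. So $A(\mN)\ge2$.

  In the extremal network, each intermediate player has a label, which is
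  a subset of $[D]$. Let $Z^i$ be the set of intermediate players whose
  label does not contain $i$, and let $\mZ$ consist of the subsets of
  $Z^1,\dots,Z^D$. For each $i$ there is a path $s\to w_i\to r$, where
  $w_i$ has label $\{i\}$. For each triple $i<j<k$ there are four new
  players $y,u,x,x'$, with labels $\{i,k\}$, $\{i,j,k\}$, $\{i,j\}$,
  $\{j,k\}$, and channels
  \[ s\to y\to u,\qquad u\to x\to r,\qquad u\to x'\to r . \]
  Every path avoids exactly one of $Z^1,\dots,Z^D$, so $P(\mN)\ge D$.
  Every set in $\mZ$ is avoided by one of the $D$ paths through a player
  $w_i$, so $P(\mN)\le D$.

  Suppose that there is a confusion of size $3$. If two of its sets were
  contained in the same $Z^i$, their indices would share a block at $r$,
  hence at $w_i$, and hence at $s$, which is impossible. So we can name
  the three indices $i<j<k$, with sets contained in $Z^i,Z^j,Z^k$.
  Consider the players of this triple. The indices $i,j$ share a block at
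  $x$ and hence at $u$. The indices $j,k$ share a block at $x'$ and hence
  at $u$. Therefore $i,k$ share a block at $u$, hence at $y$, and hence at
  $s$. This is again impossible.
\end{proof}

\section{Networks with a Threshold Adversary}

We begin with the lower bound. The adversary will merge the executions
one at a time, at $M$ successive cuts of the network. A channel of
ambiguity $a$ can take part in $a-1$ of these cuts. The next lemma finds
the cuts, together with disjoint paths that control their sizes.

\begin{lemma}\label{lem:flow}
  Let $M\ge1$ be an integer, and let $a_e>M$ for every edge $e$ from $s$
  to $r$. Then there are a set $G$ of paths, possibly empty, no two of
  which share an intermediate player, and integers
  $0\le\alpha_v\le\beta_v\le M$ for $v\in V$, such that
  \begin{itemize}
  \item[(i)] $\alpha_s=\beta_s=0$ and $\alpha_r=\beta_r=M$;
  \item[(ii)] $\alpha_v-\beta_u\le a_e-1$ for every edge $e$ from $u$ to
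    $v$, with equality if $e$ lies on a path of $G$;
  \item[(iii)] $\alpha_v=\beta_v$ if $v$ lies on no path of $G$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Edges that enter $s$ or leave $r$ will satisfy (ii) because of (i), so
  we delete them. Replace every intermediate player $v$ by an arc
  $v^-\to v^+$ of capacity $1$ and cost $0$, and put $s^\pm=s$ and
  $r^\pm=r$. An edge $e$ from $u$ to $v$ becomes an arc $u^+\to v^-$ of
  infinite capacity and cost $a_e-1$. Add an arc $r\to s$ of infinite
  capacity and cost $-M$. By assumption no cycle of infinite capacity has
  negative cost, so there is an integer circulation of minimum cost.
  Choose one with the least total flow and decompose it into cycles. Each
  of them has negative cost, and so uses the arc $r\to s$. Removing this
  arc from the cycles gives the paths of $G$.

  By the optimality criterion for minimum cost flows
  \cite[Chapter~9]{amo}, there is an integer potential $\pi$ with
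  $\pi(s)=0$ and the following property. For an arc $x\to y$, the
  difference $\pi(y)-\pi(x)$ is at most the cost if the arc is not
  saturated, and at least the cost if the arc carries flow. In particular
  $\pi(r)\ge M$, with equality if $G\ne\emptyset$. Let $\alpha_v$ and
  $\beta_v$ be the points of $[0,M]$ nearest to $\pi(v^-)$ and to
  $\max\{\pi(v^-),\pi(v^+)\}$.

  Now (i) is clear, and (iii) holds because $\pi(v^+)\le\pi(v^-)$ off the
  paths. The inequality in (ii) follows from
  $\pi(v^-)-\pi(u^+)\le a_e-1$, since moving to the nearest point of
  $[0,M]$ preserves order and does not increase distances. Along a path of
  $G$, the potential rises monotonically from $0$ to $M$, and it rises by
  exactly $a_e-1$ on each edge $e$. So on such a path
  $\alpha_v=\pi(v^-)$ and $\beta_v=\pi(v^+)$, and (ii) holds with
  equality.
\end{proof}

\begin{theorem}\label{thm:lower}
  Let $\mN$ be a network with any threshold $t$, and let $M\ge1$ be an
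  integer. If $P(\mN)\ge2^M$, then $A(\mN)\ge M+1$.
\end{theorem}

\begin{proof}
  An edge from $s$ to $r$ has ambiguity at least $P(\mN)>M$, so
  Lemma~\ref{lem:flow} applies. For $j\in[M]$ and $p\in G$ put
  \[
    C_j=\{v:\alpha_v<j\le\beta_v\},\qquad
    y(p)=\sum_{v\in p}(\beta_v-\alpha_v).
  \]
  Every player in $C_j$ is an intermediate player on exactly one path of
  $G$. By the equality in (ii), the intervals $(\alpha_v,\beta_v]$ along a
  path $p\in G$ are disjoint. So $p$ meets exactly $y(p)$ of the sets
  $C_j$, each in one player. Also $\sum_{e\in p}(a_e-1)=M-y(p)$, and from
  $a_e\le2^{a_e-1}$ we get $a(p)\le2^{M-y(p)}$.

  Take $2^M$ sets as in Definition~\ref{def:path}. Each $p\in G$ meets at
  least $2^M-a(p)$ of them, and each of them meets at most $t$ paths of
  $G$. Therefore
  \begin{equation}\label{eq:budget}
    \sum_{p\in G}\bigl(1-2^{-y(p)}\bigr)\le t .
  \end{equation}

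  We now divide the cost of the cuts among $M+1$ executions. Put
  $\sigma_{M+1}=0$, and for $j=M,\dots,1$ put
  \[
    x_j=\max\{0,\ |C_j|+\sigma_{j+1}-t\},\qquad
    \sigma_j=\sigma_{j+1}+x_j .
  \]
  We claim that $\sigma_1\le t$. Let $j_1<\dots<j_q$ be the indices with
  $x_j>0$. For these we have $\sigma_j=2\sigma_{j+1}+|C_j|-t$, and for the
  others $\sigma_j=\sigma_{j+1}$. Hence
  \begin{equation}\label{eq:sigma}
    \sigma_1=\sum_{l=1}^q2^{l-1}|C_{j_l}|-(2^q-1)t .
  \end{equation}
  The players of a path $p\in G$ contribute at most $y(p)$ different
  numbers from $\{1,2,4,\dots,2^{q-1}\}$ to the sum in \eqref{eq:sigma}.
  These add up to at most $2^q(1-2^{-y(p)})$. By \eqref{eq:budget} the
  whole sum is at most $2^qt$, which proves the claim.

  It follows that $\sigma_{j+1}\le t$, and so $x_j\le|C_j|$, for all $j$.
  Choose $X_j\subseteq C_j$ with $|X_j|=x_j$. We use the indices
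  $0,\dots,M$ and the sets
  \[
    Z_0=\bigcup_{j\ge1}X_j,\qquad
    Z_i=(C_i\setminus X_i)\cup\bigcup_{j>i}X_j\quad(i\in[M]).
  \]
  They belong to $\mZ$, since $|Z_0|\le\sigma_1\le t$ and
  $|Z_i|\le|C_i|-x_i+\sigma_{i+1}\le t$.

  Let $R_j$ be the partition $\{0,\dots,j\},\{j+1\},\dots,\{M\}$. If
  $v\in C_j$, then $\Omega_v$ is disjoint from $\{0,\dots,j-1\}$ or from
  $\{j\}$. In both cases $R_{j-1}$ and $R_j$ have the same restriction to
  $\Omega_v$. So $R_{\alpha_v}$ and $R_{\beta_v}$ have the same
  restriction to $\Omega_v$, and we take it as $Q_v$. Then $Q_s=R_0$ and
  $Q_r=R_M$. For an edge $e$ from $u$ to $v$, a block of $R_{\alpha_v}$
  meets at most $\max\{1,\alpha_v-\beta_u+1\}\le a_e$ blocks of
  $R_{\beta_u}$, and this remains true for the restrictions. We have
  obtained a confusion of size $M+1$.
\end{proof}

Merging executions one at a time looks wasteful. Along a chain of $H$
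channels of ambiguity $2$, an adversary who merges them in a balanced
binary tree confuses $2^H$ executions, while the strategy above confuses
$H+1$. We will nevertheless show that the bound is tight. The idea is to
tie many chains together so that the adversary must use \emph{the same
tree} on all of them. One chain is short and forces the tree to have small
depth. On some other chains every merge needs a malicious player, and this
forces the tree to be very unbalanced. A tree with both properties has few
leaves. The ties are so long that no single path can profit from them.

\begin{definition}\label{def:grid}
  Let $D\ge2$ and $k,t\ge1$ be integers, and let $H=\lceil\log_2D\rceil$.
  A \emph{grid} has a player $(x,h)$ for each \emph{column}
  $0\le x\le4Dk$ and each \emph{level} $0<h<D$. We also write $(x,0)$ for
  $s$ and $(x,D)$ for $r$, but do not count these two as grid players.
  Outside the grid there are players $z_{\ell,h}$ for $\ell\in[k]$ and
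  $h\in[D]$, called \emph{gates}. The channels are the following, with
  loops omitted.
  \begin{itemize}
  \item[(a)] $(x,h-1)\xrightarrow{2}(x,h)$, for all columns $x$ and
    $h\in[D]$.
  \item[(b)] $(x,h+1)\xrightarrow{1}(x',h)\xrightarrow{1}(x,h)$, for all
    even columns $x$, all columns $x'=x\pm1$, and $0\le h<D$.
  \item[(c)] $(0,h-1)\xrightarrow{1}(0,h)$, for $H<h\le D$.
  \item[(d)] $(4D\ell,h-1)\xrightarrow{1}z_{\ell,h}\xrightarrow{1}
    (4D\ell,h)$, for $\ell\in[k]$ and $h\in[D]$.
  \end{itemize}
  The network $\mN(D,k,t)$ consists of $(H+3)t+1$ copies of the grid, each
  with its own channels (a)--(d), which share $s$, $r$ and the gates. It
  also has one channel of ambiguity $D$ from $s$ to $r$. Its threshold is
  $t$.
\end{definition}

\begin{lemma}\label{lem:gridpaths}
  If $k=t$, or if $k=D$ and $t=D-1$, then $P(\mN(D,k,t))=D$.
\end{lemma}

\begin{proof}
  The direct channel gives $P\le D$. For $i\in[D]$ let
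  \[ Z_i=\{z_{\ell,i}:\ell\in[k],\ \ell\ne i\}. \]
  In both cases $|Z_i|\le t$. We must show that every path $p$ avoids at
  most $a(p)$ of these $D$ sets, and may assume that $a(p)<D$. Then
  $a(p)=2^\nu$, where $\nu<H\le D$ is the number of edges of type (a) on
  $p$.

  Call the columns $0,4D,\dots,4Dk$ \emph{special}. We claim that $p$
  visits grid players of at most one special column. Otherwise $p$ has a
  segment that joins grid players of two different special columns and
  visits no special column in between. This segment uses only edges of
  types (a) and (b). It moves at least $2D$ times from an even to an odd
  column, and loses a level each time. It gains levels only on edges of
  type (a), and the levels of its ends differ by less than $D$. So
  $\nu>D$, a contradiction.

  For each $h\in[D]$, the path climbs from level $h-1$ to level $h$ at
  least once, over an edge of type (a) or (c) or through a gate. Since
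  $\nu<H$, for some $h\le H$ it does so through a gate $z_{\ell,h}$. As
  $D\ge2$, every climb starts or ends at a grid player. So the special
  column visited by $p$ is $4D\ell$. Hence $p$ uses no edge of type (c),
  and no gate $z_{\ell',h'}$ with $\ell'\ne\ell$. It therefore contains
  $z_{\ell,i}$ for all but at most $\nu$ values of $i$, and avoids at most
  $\nu+1\le2^\nu$ of the sets $Z_i$.
\end{proof}

By a \emph{binary tree on $[n]$} we mean a family of non-empty subsets of
$[n]$, any two nested or disjoint, that contains $[n]$ and in which every
set with more than one element is the disjoint union of two others, its
\emph{children}. It has $n$ leaves and $n-1$ inner vertices. The root
$[n]$ has depth $0$.

\begin{lemma}\label{lem:rigid}
  Let $Z_1,\dots,Z_n$ be the sets of a confusion of $\mN(D,k,t)$, where
  $n\le H+3$. Then there is a binary tree $\mT$ on $[n]$ of depth at most
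  $H$ with the following property. For every $\ell\in[k]$, one can assign
  to each inner vertex $B$ a level $h_\ell(B)\in[D]$ and a child $B_\ell$
  such that
  \begin{itemize}
  \item[(i)] $h_\ell(B')<h_\ell(B)$ for inner vertices $B'\subsetneq B$;
  \item[(ii)] $z_{\ell,h_\ell(B)}\in Z_i$ for all $i\in B_\ell$.
  \end{itemize}
\end{lemma}

\begin{proof}
  The sets $Z_i$ contain at most $(H+3)t$ players in total, so some copy
  of the grid is disjoint from all of them. Let $Q_{x,h}$ be the partitions
  in this copy, for $0\le h\le D$. They are partitions of all of $[n]$.
  For even $x$ and $x'=x\pm1$, the channels (b) give
  \begin{equation}\label{eq:chain}
    Q_{x,0}\preceq Q_{x',0}\preceq Q_{x,1}\preceq Q_{x',1}\preceq\dots
    \preceq Q_{x,D}=Q_{x',D}.
  \end{equation}
  In particular, the partitions of each column form a chain from the
  singletons to $\{[n]\}$. By the channels (a), each block is a union of
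  at most two blocks of the level below. So the family $\mT_x$ of all
  blocks that occur in column $x$ is a binary tree on $[n]$, and has
  $2n-1$ members.

  By \eqref{eq:chain}, any two members of $\mT_x\cup\mT_{x'}$ are nested
  or disjoint. A family of non-empty subsets of $[n]$ with this property
  has at most $2n-1$ members. Hence $\mT_x=\mT_{x'}$, and all columns have
  the same tree $\mT$.

  In every column, a child first occurs at a lower level than its parent.
  The channels (c) give $Q_{0,D}\preceq Q_{0,H}$, so in column $0$ the root
  occurs at level $H$. Therefore $\mT$ has depth at most $H$.

  Let $h=h_\ell(B)$ be the first level at which $B$ occurs in column
  $4D\ell$. Then (i) holds, and the children of $B$ are two different
  blocks of $Q_{4D\ell,h-1}$. Suppose that there are $i$ in one child and
  $i'$ in the other with $z_{\ell,h}\notin Z_i\cup Z_{i'}$. They share a
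  block at $(4D\ell,h)$. By the channels (d), they share a block at
  $z_{\ell,h}$ and then at $(4D\ell,h-1)$, which is false. So one of the
  children satisfies (ii).
\end{proof}

\begin{theorem}\label{thm:upper}
  For all integers $D\ge2$ and $t\ge1$ there is a network $\mN$ with
  threshold $t$ and $P(\mN)=D$ such that
  \[
    A(\mN)\le
    \begin{cases}
      1+\lfloor\log_2D\rfloor & \text{if } t=D-1,\\
      1+\lceil\log_2D\rceil   & \text{if } t=1,\\
      2+\lceil\log_2D\rceil   & \text{otherwise.}
    \end{cases}
  \]
  For $t=1$ the network has $O(D^2\log D)$ players.
\end{theorem}

\begin{proof}
  Take $\mN=\mN(D,k,t)$, with $k=D$ if $t=D-1$ and $k=t$ otherwise. By
  Lemma~\ref{lem:gridpaths} we have $P(\mN)=D$, and the number of players
  can be read off from Definition~\ref{def:grid}. Let
  $n=\min\{A(\mN),H+3\}$. All three bounds are less than $H+3$, so it
  suffices to prove them for $n$. By Lemma~\ref{lem:conf} there is a
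  confusion of size $n$. Let $\mT$ be the tree of Lemma~\ref{lem:rigid},
  and let $\Delta\le H$ be its depth.

  Give $i\in[n]$ the weight $\mu_i=2^{-\depth(\{i\})}$. The elements of
  any $B\in\mT$ then have total weight $2^{-\depth(B)}$. Consider the pairs
  $(i,z_{\ell,h_\ell(B)})$, where $\ell\in[k]$, $B$ is an inner vertex and
  $i\in B_\ell$. They are all different, because by (i) two inner vertices
  with the same value of $h_\ell$ are disjoint. So (ii) gives
  \[
    t\ \ge\ \sum_{i=1}^n\mu_i|Z_i|\ \ge\
    k\sum_{B\text{ inner}}2^{-\depth(B)-1}.
  \]
  There is an inner vertex at each depth $0,\dots,\Delta-1$. Taking one at
  each depth contributes $1-2^{-\Delta}$ to the last sum. Each of the
  other $n-1-\Delta\ge0$ inner vertices contributes at least
  $2^{-\Delta}$. Hence
  \begin{equation}\label{eq:count}
    \frac tk\ \ge\ 1+(n-\Delta-2)\,2^{-\Delta}.
  \end{equation}

  If $k=D$ and $t=D-1$, the left side is $1-1/D$. This forces
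  $n=\Delta+1$, and then $2^\Delta\le D$. So
  $n\le1+\lfloor\log_2D\rfloor$.

  If $k=t$, then \eqref{eq:count} gives $n\le\Delta+2\le H+2$.

  Finally let $k=t=1$, and let $B$ be an inner vertex. If its child
  $C=B_1$ were an inner vertex, then for $i\in C_1$ the set $Z_i$ would
  contain the two different gates $z_{1,h_1(B)}$ and $z_{1,h_1(C)}$. So
  every inner vertex has a leaf as a child. There is then exactly one
  inner vertex at each depth less than $\Delta$, and
  $n=\Delta+1\le H+1$.
\end{proof}

The construction uses cycles to obtain \eqref{eq:chain}. We do not know
whether acyclic networks with a threshold can have an exponential gap.
For arbitrary directed networks, Theorems~\ref{thm:honest}
to~\ref{thm:upper} give the following answer to our question.

\begin{corollary}
  Let $D\ge2$ be an integer. The minimum of $A(\mN)$ over networks with
  $P(\mN)=D$ is
  \[
    \begin{array}{ll}
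      F(D)=\Theta(D^\gamma) & \text{among honest networks,}\\[2pt]
      1+\lfloor\log_2D\rfloor & \text{among networks with some threshold,}\\[2pt]
      2 & \text{among all networks.}
    \end{array}
  \]
  If $D$ is a power of two, the second minimum is attained with threshold
  $1$.
\end{corollary}

Read in the other direction, the threshold case says how much can be lost
by using the paths of a network as separate channels.

\begin{corollary}
  If a network with a threshold has ambiguity at most $L$, then its path
  ambiguity is at most $2^L-1$. For every $L\ge1$, some network with a
  threshold attains this bound.
\end{corollary}

\end{document}
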